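# RAEG: Rescaled-Anchor Extragradient, Adaptive to Local Smoothness and Error Bounds Without Line Search or Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the rescaled-anchor extragradient method (RAEG) for convex-concave minimax problems. Like the recent MA⁴EG method, it accepts every step, never restarts, and is told no problem constants. The guarantees for MA⁴EG contain a factor that grows faster than every power of $L/\widehat R_0$, where $L$ is the global smoothness constant and $\widehat R_0$ is a guess for it. RAEG has no such factor. Its residual at every iteration $k$ is at most $182L_kD/k$, where $L_k$ is a discounted maximum of the local smoothness estimates and $D$ measures the initial distance and the first step. Under an error bound, which is weaker than strong convexity-concavity, the same iterates converge linearly with the optimal dependence on the condition number. After an explicit number of iterations, only the local condition number matters. The results allow constraints and require only local smoothness.

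## 1 Introduction

This paper is about finding a saddle point of

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ \psi_1(x)+\mathcal L(x,y)-\psi_2(y)\tag{1}$$

when the constants of the problem are unknown. Here $\mathcal L$ is differentiable and convex-concave, and $\psi_1,\psi_2$ encode convex constraints or regularizers.

For $\psi_1=\psi_2=0$ and $L$-smooth $\mathcal L$, the MA⁴EG method (Anonymous, 2026) combines acceleration with adaptivity to smoothness and to strong convexity-concavity. It needs neither a line search nor restarts. Its main theorem reads

$$\|\nabla\mathcal L(z_k)\|\le\frac{2\gamma}{\nu}\,C_{\rm anc}^J\,\frac{\max\{R_0,L\}\,\|z_0-z^\star\|}{k},\qquad \log C_{\rm anc}^J\asymp\log^2\frac{L}{\widehat R_0}\ \text{ as }\frac L{\widehat R_0}\to\infty,\tag{2}$$

where $\nu,\gamma$ are parameters and $\widehat R_0<R_0$ are guesses for $L$. The factor $C_{\rm anc}^J$ also multiplies its linear rate. With the parameters used in that paper, it exceeds $10^{20}$ when $L=2\widehat R_0$. A conservative guess is costly too, because the step size never exceeds $1/\widehat R_0$. Both rates involve global constants, and the linear rate excludes bilinear games.

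**Contributions.** RAEG (Algorithm 1) uses two operator evaluations per iteration, as MA⁴EG does. We prove that it satisfies, at every iteration,

$$\operatorname{res}(z_k)\le\frac{182\,L_kD}{k+512}\,\min\Big\{1,\ \exp\Big(3-\frac{k}{500\kappa}\Big)\Big\}.\tag{3}$$

Here $\kappa$ is the condition number of an error bound, and $\kappa=\infty$ if none holds. This improves on the MA⁴EG theorems in four ways.

1. The factor $C_{\rm anc}^J$ is gone, however often and however far later steps overshoot. MA⁴EG itself satisfies no such bound (Example 1).
2. Only local smoothness is assumed, constraints are allowed, and the residual is $o(1/k)$ on each problem.
3. The linear rate needs only an error bound. Hölderian error bounds give intermediate rates.
4. The method provably adapts to the *local* values of both the smoothness constant and the error-bound constant.

> **Algorithm 1: RAEG**
>
> Choose $R_0>0$, a point $z_0$, and $g_0\in T(z_0)$.
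> Set $a_0=z_0$, $N_0=16$, $\tau_0=8/R_0$, $w_0=\tau_0\|g_0\|$. For $k=0,1,2,\dots$:
>
> 1. Terminate if $g_k=0$.
> 2. $\beta_k=1/N_k$, $\quad h_k=\beta_k\tau_k$, $\quad c_k=(1-\beta_k)z_k+\beta_ka_k$.
> 3. $y_k=\operatorname{prox}_{h_k\psi}(c_k-h_kF(z_k))$.
> 4. $t_k=1/\max\{1,2h_k\ell(z_k,y_k)\}$, $\quad\bar F_k=(1-t_k)F(z_k)+t_kF(y_k)$.
> 5. $z_{k+1}=\operatorname{prox}_{h_k\psi}(c_k-h_k\bar F_k)$, $\quad g_{k+1}=F(z_{k+1})-\bar F_k+(c_k-z_{k+1})/h_k$.
> 6. $\ell_k=\max\{\ell(z_k,y_k),\ell(y_k,z_{k+1})\}$, $\quad\theta_k=1/\max\{1,2h_k\ell_k\}$.
> 7. $\tau_{k+1}=\theta_k(\tau_k+h_k/8)$.
> 8. $a_{k+1}=\theta_k\big(a_k+\tfrac78\beta_k(z_k-a_k)\big)+(1-\theta_k)z_{k+1}$.
> 9. $w_{k+1}=\big(\|z_{k+1}-a_{k+1}\|^2+\|z_{k+1}-a_{k+1}+\tau_{k+1}g_{k+1}\|^2\big)^{1/2}$.
> 10. $N_{k+1}=\max\big\{16,\ (N_k+\tfrac1{32})(w_{k+1}/w_k)^{1/4}\big\}$.

### 1.1 Preliminaries and Notation

Put $z=(x,y)\in\mathbb R^d$, $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ and $\psi(z)=\psi_1(x)+\psi_2(y)$. The saddle points of (1) are the zeros of $T:=F+\partial\psi$. We use only the following properties, so the results also cover monotone variational inequalities.

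**Standing assumption.** The function $\psi$ is proper, closed and convex. On the closure of $\operatorname{dom}\psi$, the operator $F$ is monotone and is Lipschitz on bounded sets. The solution set $Z^\star:=T^{-1}(0)$ is nonempty.

The graph of $T$, and hence $Z^\star$, is then closed. The *residual* is $\operatorname{res}(z):=\operatorname{dist}(0,T(z))$. We write

$$\operatorname{prox}_{h\psi}(c):=\arg\min_z\big\{h\psi(z)+\tfrac12\|z-c\|^2\big\},\qquad \ell(z,z'):=\frac{\|F(z)-F(z')\|}{\|z-z'\|},\qquad \ell(z,z):=0 .$$

Line 5 gives $g_k\in T(z_k)$, so $\operatorname{res}(z_k)\le\|g_k\|$. If $\psi=0$, then $\|g_k\|=\|\nabla\mathcal L(z_k)\|$. If $\psi$ is the indicator of a set containing $z_0$, one may take $g_0=F(z_0)$.

A *$\mu$-error bound* holds on a set if $\operatorname{res}(z)\ge\mu\operatorname{dist}(z,Z^\star)$ there. It follows from *$\mu$-strong monotonicity*, $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$, and therefore from $\mu$-strong convexity-concavity.

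### 1.2 Prior Work

**Acceleration by anchoring.** The extragradient method (Korpelevich, 1976) has last-iterate residual $\mathcal O(1/\sqrt k)$ (Gorbunov et al., 2022; Cai et al., 2022). An anchor in the sense of Halpern (1967) improves this to the optimal $\mathcal O(1/k)$ (Yoon & Ryu, 2021; Lee & Kim, 2021). Moving anchors were studied by Alcala et al. (2023). For known $L$, Boţ et al. (2025) and Yuan & Zhang (2024) obtain $o(1/k)$ residuals and convergent iterates. RAEG has these properties even when no global $L$ exists.

**Unknown and local smoothness.** Lee & Kim (2021) and Sun et al. (2026) accelerate with backtracking. Without backtracking, Malitsky (2020) and Ou et al. (2026) handle locally Lipschitz operators; the latter prove an $\mathcal O(1/\sqrt k)$ residual for the best iterate. Shen & Kılınç-Karzan (2026) prove $o(1/\sqrt k)$ for the last iterate, using backtracking in the locally Lipschitz case. MA⁴EG accelerates without backtracking, under global smoothness and with the constant in (2). RAEG removes both restrictions.

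**Unknown growth.** Restarts turn sublinear bounds into fast rates under growth conditions (Diakonikolas, 2020; Park & Ryu, 2022; Applegate et al., 2023). Adaptive anchor coefficients avoid restarts for strongly monotone problems (Suh et al., 2023; Anonymous, 2026) and for contractions (Tran-Dinh et al., 2026). Kuruzov et al. (2026) obtain restart-free adaptation to growth in convex minimization. We know of no published minimax method that satisfies a bound like (3) with neither line search nor restarts.

## 2 RAEG

Lines 2–5 of Algorithm 1 take an anchored extragradient step. The weight $t_k$ damps the correction if the predictor meets high curvature. The factor $\theta_k\le1$ records how much the step size overshot. Lines 7–8 multiply both the clock $\tau$ and the offset $a-z$ by this factor. The anchoring force $(a_{k+1}-z_{k+1})/\tau_{k+1}$ is therefore independent of $\theta_k$, so momentum is never reset. Line 10 weakens the anchor unless the observable quantity $w_k$ is already decreasing quickly.

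Let $z^\star$ be a solution nearest to $z_0$, and define

$$D:=\Big(\|z_0-z^\star\|^2+\frac{16\|g_0\|^2}{R_0^2}\Big)^{1/2},\qquad \mathcal B:=\{z\in\operatorname{dom}\psi:\|z-z^\star\|\le\tfrac98D\}.$$

From now on, $L$ is a Lipschitz constant of $F$ on $\mathcal B$. The *discounted smoothness* is

$$L_k:=\max\Big\{\frac{257}{k+257}R_0,\ \max_{0\le j<k}\frac{j+257}{k+257}\,\ell_j\Big\}.$$

If the method terminates, we keep $z_k$ fixed and set $y_k=z_k$, $g_k=0$, $\ell_k=0$ from then on.

**Theorem 1 (Convex-concave).** *Under the standing assumption, all $z_k$ and $y_k$ lie in $\mathcal B$, and for every $k\ge0$,*

$$\|g_k\|\le\frac{182\,L_kD}{k+512}\le\frac{182\,D}{k+512}\max\Big\{L,\ \frac{257R_0}{k+257}\Big\}.$$

*Moreover, $z_k$ and $y_k$ converge to a solution $z_\infty$, and $\|g_k\|^2=o(1/k^2)$.*

**Theorem 2 (Error bound or strongly convex-concave).** *Suppose also that a $\mu$-error bound holds on $\mathcal B$, with $\mu>0$. Let $\kappa:=\max\{1,L/\mu,R_0/\mu\}$. For every $k\ge0$,*

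$$\|g_k\|\le\frac{182\,L_kD}{k+512}\exp\Big(3-\frac k{500\kappa}\Big),\qquad \|z_k-z_\infty\|\le2D\exp\Big(4-\frac{k}{375\kappa}\Big).$$

*If $F$ is $\mu$-strongly monotone on $\mathcal B$, then $500\kappa$ may be replaced by $22\kappa+171$.*

**Theorem 3 (Local constants).** *Under the standing assumption, let $j\ge0$ and $L_\star,\mu_\star>0$ satisfy $\ell_k\le L_\star$ and $\|g_k\|\ge\mu_\star\operatorname{dist}(z_k,Z^\star)$ for all $k\ge j$. Let*

$$\kappa_\star:=\max\{1,L_\star/\mu_\star\},\qquad n:=125\big\lceil(j+257)\max\{1,L_j/L_\star\}\big\rceil .$$

*For every $k\ge n$,*

$$\|g_k\|\le\frac{182\,L_\star D}{k+512}\exp\Big(3-\frac{k-n}{500\kappa_\star}\Big).$$

*Such a $j$ exists whenever $F$ is $L_\star$-Lipschitz and a $\mu_\star$-error bound holds near $z_\infty$.*

**Theorem 4 (Hölderian error bound).** *Under the standing assumption, suppose $\operatorname{res}(z)\ge\mu\operatorname{dist}(z,Z^\star)^\alpha$ on $\mathcal B$, with $\mu>0$ and $\alpha>1$. Then*

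$$\|z_k-z_\infty\|=\mathcal O(k^{-1/(\alpha-1)}),\qquad\|g_k\|=\mathcal O(k^{-\alpha/(\alpha-1)}).$$

### 2.1 Discussion

The orders $LD/k$ and $\kappa\log(1/\varepsilon)$ are optimal in the worst case, even when the constants are known (Yoon & Ryu, 2021; Zhang et al., 2022). The residual exponent in Theorem 4 is the one Park & Ryu (2022) reach under uniform monotonicity, using restarts and exact resolvents.

The input $R_0$ need not approximate $L$. Choosing $R_0=4\|g_0\|/\delta$ for a small length $\delta$ gives $D^2=\|z_0-z^\star\|^2+\delta^2$. The price is a transient term of order $R_0D/k^2$, and Theorem 3 with $j=0$ removes $R_0$ from the linear rate. An arbitrary $R_0$ gives $D\le(1+4L/R_0)\|z_0-z^\star\|$ when $\psi=0$. An underestimate of $L$ thus costs at most a linear factor, in place of $C_{\rm anc}^J$.

We have not optimized the numerical constants. If an accurate upper bound on a global $L$ is supplied, so that $J=0$, then (2) has a smaller constant than Theorem 1. For ill-conditioned, globally strongly monotone problems, the exponent proved for MA⁴EG is also better by a constant factor.

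Several ingredients are borrowed:

- The clock and its quadratic potential come from Suh et al. (2023) and Anonymous (2026).
- Capping a slowly growing step by observed curvature is due to Malitsky & Mishchenko (2020), and Li & Lan (2023) do so in accelerated minimization. Shen & Kılınç-Karzan (2026) use the same two difference quotients as Line 6.
- Anchoring at an average of past iterates appears in Malitsky (2020).
- Lemma 1(iv) adapts the residual inequality of Cai et al. (2022), in the cyclically monotone form of Tran-Dinh (2023).

The new ingredients are the joint rescaling in Lines 7–8, the rule in Line 10, and the Lyapunov function below.

### 2.2 Proof Outline

Put $u_k:=z_k-a_k$ and $e_k:=u_k+\tau_kg_k$, so that $w_k^2=\|u_k\|^2+\|e_k\|^2$. For $\bar z\in Z^\star$, let

$$V_k(\bar z):=4\max\{\|z_k-\bar z\|^2,\|a_k-\bar z\|^2\}+w_k^2,\qquad v_k:=\inf_{\bar z\in Z^\star}V_k(\bar z)^{1/2}.$$

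Moving the anchor toward the iterate cannot increase the maximum. Together with the cut in $\tau$, it shrinks $w$ enough to pay for any overshoot. As a result, *every* iteration satisfies

$$V_{k+1}(\bar z)\le V_k(\bar z)-\frac{\beta_k}{3}\big(4\|u_k\|^2+w_k^2\big).\tag{4}$$

In particular, $v_k$ is nonincreasing and $w_k\le v_k\le v_0=2D$.

Line 10 makes $S_k:=N_kw_k^{-1/4}$ grow by at least $w_k^{-1/4}/32$ per iteration. The residual is at most $2\sqrt2L_kw_k^{3/4}/S_k$, which gives Theorem 1.

For the faster rates we track $U_k:=S_kv_k^{1/4}$, which is at least $N_k$. If $z_k$ is close to $Z^\star$ relative to $v_k$, then (4) decreases $U_k$. Otherwise, the error bound forces $U_k=\mathcal O(\kappa)$. Hence $N_k=\mathcal O(\kappa)$, so $S_k$ grows geometrically and $v_k$ decays geometrically. Appendix A has the full proofs.

## 3 Examples

The examples are analytic; we report no numerical experiments. Write $[t]_+=\max\{t,0\}$.

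**Example 1: MA⁴EG does not satisfy Theorem 1.** For $L\ge1$, let $\mathcal L(x,y)=\varphi(x)-y^2/2$ with

$$\varphi'(x)=-1+L[x-1]_+-L[-x]_+ .$$

Start at the origin, which has gradient norm $1$ and distance at most $2$ from the saddle point. Fix the parameters of MA⁴EG, with $R_0=\nu/\gamma$. In its notation, $h_0=1$ and the second coordinate stays zero.

In the first coordinate, $z_1=1$, $a_1=0$ and $\tau_1=2$. The step $h_1\ge1$ does not depend on $L$. With $\beta_1=h_1/(2+h_1)$, the next points are

$$y_1=1+\beta_1,\qquad z_2=1-\beta_1+h_1-h_1\beta_1L .$$

Thus $\|\nabla\mathcal L(z_2)\|\ge L^2/3-\mathcal O(L)$. With the same $R_0$, RAEG has residual $\mathcal O(L/k)$ for all $k\ge1$, uniformly in $L$.

**Example 2: piecewise affine problems.** Suppose the graph of $T$ is a finite union of polyhedra. By Robinson (1981), there are $c,\varepsilon_0>0$ such that $\operatorname{dist}(z,Z^\star)\le c\operatorname{res}(z)$ whenever $\operatorname{res}(z)<\varepsilon_0$. An error bound then holds on $\mathcal B$ with $\mu=\min\{1/c,8\varepsilon_0/(9D)\}$.

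RAEG therefore converges linearly on matrix games and on solvable linear and convex quadratic programs. The same is true of Experiments 1–3 of Anonymous (2026), which the linear-rate theorem for MA⁴EG does not cover.

**Example 3: nonlinear constraints.** Take the Lagrangian of a convex quadratically constrained quadratic program that has a saddle point. In general, its operator is monotone only for nonnegative multipliers and is not globally Lipschitz. Theorem 1 applies, because RAEG evaluates $F$ only on $\operatorname{dom}\psi$.

**Example 4: a polynomial transient is unavoidable.** Consider nondecreasing $L$-Lipschitz maps $F:\mathbb R\to\mathbb R$ with $F(0)=-1$ and a zero $x^\star$, for arbitrary $L>0$. Suppose the queries $x_0=0,x_1,\dots$ of a deterministic method always satisfy

$$|F(x_k)|\le(CL/k+\varepsilon_k)(1+|x^\star|)\qquad(k\ge1),$$

with $C$ and $\varepsilon_k$ independent of $F$. RAEG with $R_0=4$ does so with $\varepsilon_k=\mathcal O(k^{-2})$. For its predictors, this follows from $\|y_k-z_k\|\le w_k/N_k$ and (9) below. We claim that necessarily $\varepsilon_k\ge\frac14(3k)^{-C}$ for $k\ge4C$.

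Answer every query with $-1$, and let $\rho_k=1+\max_{i\le k}x_i$. The map $-1+L[x+1-\rho_{k-1}]_+$ produces the same queries $x_0,\dots,x_k$. Letting $L\to\infty$ in the guarantee gives $\rho_k\le(1+C/k)\rho_{k-1}$, so $\rho_k\le(3k)^C$. Applying the guarantee to $-1+[x+1-\rho_k]_+/\rho_k$ gives $1\le2C/k+2\rho_k\varepsilon_k$, and the claim follows.

## 4 Conclusion

Rescaling the anchor together with the clock lets an accelerated extragradient method absorb arbitrary overshoots while one Lyapunov function keeps decreasing. The resulting method adapts to local smoothness and local error bounds with absolute constants, without line search or restarts. We leave open whether the constants of tuned methods can be matched, and whether one operator evaluation per iteration suffices.

## References

J. K. Alcala, Y. T. Chow, and M. Sunkula. Moving anchor extragradient methods for smooth structured minimax problems. arXiv:2308.12359, 2023.

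Anonymous. MA⁴EG: Moving-anchor adaptive-adaptive accelerated extra gradient method. Under review for ICLR 2027, 2026.

D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 2023.

R. I. Boţ, E. R. Csetnek, and D.-K. Nguyen. Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time. *Foundations of Computational Mathematics*, 2025.

Y. Cai, A. Oikonomou, and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.

J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.

E. Gorbunov, N. Loizou, and G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. *AISTATS*, 2022.

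B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the AMS*, 1967.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.

I. Kuruzov, A. Vyguzov, I. Dorofeev, and A. Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731, 2026.

S. Lee and D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *NeurIPS*, 2021.

T. Li and G. Lan. A simple uniformly optimal method without line search for convex optimization. arXiv:2310.10082, 2023.

Y. Malitsky. Golden ratio algorithms for variational inequalities. *Mathematical Programming*, 2020.

Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. *ICML*, 2020.

H. Ou, A. Themelis, and P. Latafat. An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936, 2026.

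J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, 14, 1981.

L. Shen and F. Kılınç-Karzan. Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662, 2026.

J. J. Suh, J. Park, and E. K. Ryu. Continuous-time analysis of anchor acceleration. *NeurIPS*, 2023.

D. Sun, L. Zhang, and W. Zhao. Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity. arXiv:2607.07585, 2026.

Q. Tran-Dinh. Sublinear convergence rates of extragradient-type methods: A survey on classical and recent developments. arXiv:2303.17192, 2023.

Q. Tran-Dinh, P. N. Anh, and H. M. Tien. Provable parameter-free fixed-point algorithms with linear convergence rates. arXiv:2608.09022, 2026.

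T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.

Y.-X. Yuan and Y. Zhang. Symplectic extra-gradient type method for solving general non-monotone inclusion problem. arXiv preprint, 2024.

J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, 2022.

## A Omitted Proofs of Section 2

We write the proofs for a run that does not terminate, so $w_k>0$ for all $k$. If the run terminates, the same estimates hold before termination and the claims are trivial afterwards.

In Lemmas 1–3, fix $k$, drop the index, and mark index $k+1$ by a plus sign. Note that $\beta\le1/16$ and $0<\theta\le t\le1$. The vectors

$$b:=g-F(z),\qquad b_y:=(c-y)/h-F(z),\qquad b^+:=g^+-F(z^+)$$

are subgradients of $\psi$ at $z$, $y$ and $z^+$, respectively. Define

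$$p:=\frac{z-y}{\beta},\qquad q:=\frac{z-z^+}{\beta},\qquad s:=q-p,\qquad r:=q+u,$$

$$\xi:=\tau(\bar F-F(z)),\qquad\zeta:=\tau(F(z^+)-\bar F),\qquad f:=u+\tau g^+ .$$

Since $c=z-\beta u$ and $h=\beta\tau$,

$$e=u+\tau(F(z)+b),\quad p=u+\tau(F(z)+b_y),\quad q=u+\tau(\bar F+b^+),\quad f=q+\zeta.\tag{5}$$

Set $\chi=1$ if $\tau\langle F(z^+)-F(z),z^+-z\rangle\ge\|z^+-z\|^2$, and $\chi=0$ otherwise. This indicator is needed only for the last sentence of Theorem 2.

**Lemma 1 (Extragradient step).**

- (i) $\|p\|^2+\|e-p\|^2\le\|e\|^2$.
- (ii) $\|s\|\le\|\xi\|\le\frac12\|p\|$.
- (iii) $\theta^2\|\zeta\|^2\le\frac14\theta\|s\|^2+\frac9{16}(1-\theta)\|e\|^2$.
- (iv) $\|f\|^2\le\|e\|^2-\|e-p\|^2-\|s\|^2+\|\zeta\|^2-2\chi\beta\|q\|^2$.

*Proof.* (i) By (5) and monotonicity of $\partial\psi$, we have $\langle e-p,p\rangle=\frac\tau\beta\langle b-b_y,z-y\rangle\ge0$.

(ii) The proximal map is nonexpansive, so $\beta\|s\|=\|y-z^+\|\le\beta\|\xi\|$. Also, $\|\xi\|=th\,\ell(z,y)\|p\|\le\frac12\|p\|$.

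(iii) Write $\zeta=\tau(F(z^+)-F(y))+(1-t)\tau(F(y)-F(z))$. We have $\theta h\ell_k\le\frac12$ and $1-t\le1-\theta$. With (i) and (ii), this gives

$$2\theta\|\zeta\|\le\|s\|+(1-\theta)\|p\|\le\theta\|s\|+(1-\theta)\tfrac32\|e\|.$$

Square both sides and use convexity of the square.

(iv) Three subgradient inequalities add up to

$$\langle b,y-z\rangle+\langle b_y,z^+-y\rangle+\langle b^+,z-z^+\rangle\le0 .$$

Multiply this by $\tau/\beta$ and add $\tau\langle F(z^+)-F(z),q\rangle\le-\chi\beta\|q\|^2$. With $o:=u+\tau F(z)$, the result is

$$-\langle e-o,p\rangle-\langle p-o,s\rangle+\langle f-o,q\rangle\le-\chi\beta\|q\|^2 .$$

The vector $o$ cancels because $p+s=q$. Now substitute

$$\begin{aligned}2\langle f,q\rangle&=\|f\|^2+\|q\|^2-\|\zeta\|^2,\\ 2\langle e,p\rangle&=\|e\|^2+\|p\|^2-\|e-p\|^2,\\ 2\langle p,s\rangle&=\|q\|^2-\|p\|^2-\|s\|^2.\qquad\square\end{aligned}$$

**Lemma 2 (Rescaling absorbs overshoot).** *With $\sigma:=1+\beta/8$,*

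$$(w^+)^2\le\sigma^2\Big(w^2-\tfrac43\beta\|e+u\|^2-\tfrac1{16}(1-\theta)\|e\|^2\Big).$$

*If $\chi=1$, then also $(w^+)^2\le\exp(-\beta/4)\,w^2$.*

*Proof.* Let $\lambda:=\beta/\sigma$. Lines 7–8 give $\tau^+=\theta\sigma\tau$ and $u^+=\theta(u-\beta q-\frac78\beta u)$. Therefore

$$u^+=\theta\sigma(u-\lambda r),\qquad e^+=\theta\sigma(f-\lambda r).$$

Using $f+u=r+\zeta$ and $-2\lambda\langle\zeta,r\rangle\le\frac12\|\zeta\|^2+2\lambda^2\|r\|^2$, we get

$$\|f-\lambda r\|^2+\|u-\lambda r\|^2\le\|f\|^2+\|u\|^2+\tfrac12\|\zeta\|^2-2\lambda(1-2\lambda)\|r\|^2 .$$

Here $2\lambda(1-2\lambda)\ge2\cdot\frac{128}{129}\cdot\frac78\beta\ge\frac{12}7\beta$. Lemma 1(iv) then yields

$$\frac{(w^+)^2}{\sigma^2}\le\theta^2H+\tfrac32\theta^2\|\zeta\|^2,\qquad H:=w^2-\|e-p\|^2-\|s\|^2-\tfrac{12}7\beta\|r\|^2-2\chi\beta\|q\|^2 .$$

We check that $H\ge0$. Since $\|r\|^2\le8\|u\|^2+\frac87\|q\|^2$ and $\|q\|\le\frac32\|p\|$,

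$$\tfrac{12}7\beta\|r\|^2+2\beta\|q\|^2\le\|u\|^2+\tfrac14\|q\|^2\le\|u\|^2+\tfrac9{16}\|p\|^2 .$$

Lemma 1(i) and (ii) give $H\ge(1-\frac14-\frac9{16})\|p\|^2\ge0$. Hence $\theta^2H\le\theta H$, and Lemma 1(iii) gives

$$\frac{(w^+)^2}{\sigma^2}\le\theta(w^2-\Gamma)+\tfrac{27}{32}(1-\theta)\|e\|^2,\tag{6}$$

where

$$\Gamma:=\|e-p\|^2+\tfrac58\|s\|^2+\tfrac{12}7\beta\|r\|^2+2\chi\beta\|q\|^2 .$$

Apply the Cauchy–Schwarz inequality to $e+u=(e-p)-s+r$:

$$\|e+u\|^2\le\Big(1+\frac85+\frac7{12\beta}\Big)\Gamma\le\frac{3}{4\beta}\Gamma .$$

Thus $w^2-\Gamma\le G:=w^2-\frac43\beta\|e+u\|^2$. Moreover, $\frac43\beta\le\frac1{12}$ and $\|e+u\|^2\le\frac{12}{11}\|e\|^2+12\|u\|^2$, so

$$G\ge\tfrac{10}{11}\|e\|^2\ge\big(\tfrac{27}{32}+\tfrac1{16}\big)\|e\|^2 .$$

Inserting both facts into (6) proves the first claim.

If $\chi=1$, the identities $u=r-q$ and $e=q+(e-p)-s$ give

$$\tfrac12w^2\le\|r\|^2+2\|q\|^2+2\|e-p\|^2+2\|s\|^2\le\Gamma/\beta .$$

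Since $\frac{27}{32}\le1-\frac\beta2$, inequality (6) gives $(w^+)^2\le\sigma^2(1-\frac\beta2)w^2\le\exp(-\beta/4)w^2$. $\square$

**Lemma 3 (Descent).** *Inequality (4) holds for every $\bar z\in Z^\star$.*

*Proof.* Let $\tilde b\in\partial\psi(\tilde z)$. Convexity, the inclusion $-F(\bar z)\in\partial\psi(\bar z)$, and monotonicity give

$$\begin{aligned}\langle b^+,z^+-\bar z\rangle&\ge[\psi(z^+)-\psi(\tilde z)]+[\psi(\tilde z)-\psi(\bar z)]\\&\ge\langle\tilde b,z^+-\tilde z\rangle-\langle F(\tilde z),\tilde z-\bar z\rangle .\end{aligned}$$

Equivalently, $\langle F(\tilde z)+b^+,z^+-\bar z\rangle\ge\langle F(\tilde z)+\tilde b,z^+-\tilde z\rangle$.

Average this over $(\tilde z,\tilde b)=(z,b)$ and $(y,b_y)$ with weights $1-t$ and $t$. Since $c-z^+=h(\bar F+b^+)=\beta(q-u)$, the identities (5) give

$$\langle c-z^+,z^+-\bar z\rangle\ge-\beta^2\big[(1-t)\langle e-u,q\rangle+t\langle p-u,s\rangle+\langle\xi,s\rangle\big].$$

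Substituting into $\|z^+-\bar z\|^2=\|c-\bar z\|^2-\|c-z^+\|^2-2\langle c-z^+,z^+-\bar z\rangle$ yields

$$\|z^+-\bar z\|^2\le\|c-\bar z\|^2+\beta^2[(1-t)A+tB].$$

By Lemma 1(i) and (ii), the two error terms satisfy

$$\begin{aligned}A&:=-\|q-u\|^2+2\langle e-u,q\rangle+2\langle\xi,s\rangle=\|e\|^2-\|u\|^2-\|e-q\|^2+2\langle\xi,s\rangle\le\tfrac32\|e\|^2,\\ B&:=-\|q-u\|^2+2\langle p-u,s\rangle+2\langle\xi,s\rangle=-\|p-u\|^2-\|s\|^2+2\langle\xi,s\rangle\le\|\xi\|^2\le\tfrac14\|e\|^2 .\end{aligned}$$

Let $M:=\max\{\|z-\bar z\|^2,\|a-\bar z\|^2\}$. A convex combination of $z$ and $a$ with weights $\eta$ and $1-\eta$ has squared distance at most $M-\eta(1-\eta)\|u\|^2$ from $\bar z$. This applies to $c$ with $\eta=\beta$, and to $\hat a:=a+\frac78\beta u$ with $\eta=\frac78\beta$. In both cases $\eta(1-\eta)\ge\frac{105}{128}\beta$.

The new anchor lies on the segment from $\hat a$ to $z^+$, and $1-t\le1-\theta$. Hence

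$$4M^+\le4M-\tfrac{105}{32}\beta\|u\|^2+\beta^2\big(1+5(1-\theta)\big)\|e\|^2 .$$

Next, use $1\le\sigma^2\le1+\frac{17}{64}\beta$ and $\|e+u\|^2\ge\frac12\|e\|^2-\|u\|^2$ in Lemma 2:

$$(w^+)^2\le\big(1+\tfrac{17}{64}\beta\big)w^2-\tfrac23\beta\|e\|^2+\tfrac43\beta\|u\|^2-\tfrac1{16}(1-\theta)\|e\|^2 .$$

Add the last two displays. Since $5\beta^2\le\frac1{16}$ and $\beta^2\le\frac\beta{16}$,

$$V^+\le V-\beta\Big(\tfrac{323}{192}\|u\|^2+\tfrac{65}{192}\|e\|^2\Big)\le V-\tfrac\beta3\big(5\|u\|^2+\|e\|^2\big),$$

which is (4). $\square$

**Lemma 4 (Step sizes).** *For all $k$, we have $N_{k+1}\le N_k+\frac1{16}$ and $h_k\ge1/(2L_k)$. In particular, $16N_k\le k+256$.*

*Proof.* Put $\eta=\beta_k/32$. Lemma 2 gives $w_{k+1}\le(1+4\eta)w_k$. Also,

$$(1+2\eta)^4-(1+\eta)^4(1+4\eta)=2\eta^2+4\eta^3-\eta^4-4\eta^5\ge0 .$$

Line 10 therefore gives $N_{k+1}\le N_k(1+2\eta)=N_k+\frac1{16}$. By Line 7,

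$$h_{k+1}\ge\theta_kh_k\frac{N_k+1/8}{N_k+1/16}\ge\frac{k+258}{k+257}\cdot\frac{1}{\max\{1/h_k,\,2\ell_k\}} .$$

Since $h_0=1/(2L_0)$ and $L_{k+1}=\frac{k+257}{k+258}\max\{L_k,\ell_k\}$, induction finishes the proof. $\square$

### A.1 Proof of Theorem 1

By (4), $V_k(z^\star)\le V_0(z^\star)=4D^2$. Thus $\|z_k-z^\star\|\le D$ and $w_k\le2D$. Lemma 1(i) gives $\|y_k-z_k\|\le w_k/N_k\le D/8$. Hence $z_k,y_k\in\mathcal B$ and $\ell_k\le L$, which proves the second inequality of the theorem.

Line 10 says that

$$S_{k+1}\ge\Big(1+\frac1{32N_k}\Big)S_k=S_k+\frac{1}{32\,w_k^{1/4}},\tag{7}$$

with equality if $N_{k+1}>16$. Since $w_i\le v_j$ for $i\ge j$, and $S_0\ge16v_0^{-1/4}$, summing gives

$$S_k\ge\frac{k+512}{32\,v_0^{1/4}},\qquad S_k\ge\frac{k-j}{32\,v_j^{1/4}}\quad(j\le k).\tag{8}$$

It follows that

$$\frac{w_k}{N_k}=\frac{w_k^{3/4}}{S_k}\le\frac{64D}{k+512}\Big(\frac{w_k}{v_0}\Big)^{3/4}.\tag{9}$$

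We have $\tau_k\|g_k\|=\|e_k-u_k\|\le\sqrt2w_k$, and Lemma 4 gives $\tau_k\ge N_k/(2L_k)$. As $128\sqrt2<182$,

$$\|g_k\|\le\frac{2\sqrt2L_kw_k}{N_k}\le\frac{182\,L_kD}{k+512}\Big(\frac{w_k}{v_0}\Big)^{3/4}.\tag{10}$$

Because $w_k\le v_0$, this proves the first inequality.

For convergence, (4) gives $\sum_k\beta_kw_k^2<\infty$, while Lemma 4 gives $\sum_k\beta_k=\infty$. So along some subsequence, $w_k\to0$ and $z_k$ converges to a point $z_\infty$. Since $g_k\to0$ and $T$ has closed graph, $z_\infty\in Z^\star$.

Along that subsequence $V_k(z_\infty)\to0$. By (4), the whole sequence $V_k(z_\infty)$ tends to zero. Therefore $z_k\to z_\infty$, $w_k\to0$ and $y_k\to z_\infty$. Finally, (10) gives $\|g_k\|=o(1/k)$. $\square$

For every $\bar z\in Z^\star$, inequality (4) places both $z_k$ and $z_\infty$ within distance $\frac12V_k(\bar z)^{1/2}$ of $\bar z$. We record the consequence

$$\|z_k-z_\infty\|\le v_k.\tag{11}$$

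### A.2 Proof of Theorem 2

Write $\delta_k:=\operatorname{dist}(z_k,Z^\star)$, and recall that

$$U_k=S_kv_k^{1/4}=N_k(v_k/w_k)^{1/4}\ge N_k .$$

Call an index $k$ *near* if $\delta_k\le v_k/16$, and *far* otherwise. For any $\kappa\ge1$, call $k$ *$\kappa$-regular* if it is near or if $\kappa\|g_k\|\ge L_k\delta_k$.

**Lemma 5 (Control of the anchor coefficient).** *If $k$ is $\kappa$-regular, then $U_k\le\max\{45.3\kappa,\,1.27N_k\}$. If $k+1$ is $\kappa$-regular too, then*

$$U_{k+1}\le\max\{46\kappa,\ U_k-\tfrac1{1537}\}.$$

*Proof.* If $k$ is far, then (10) gives $v_k/16<\delta_k\le2\sqrt2\kappa w_k/N_k$. Since $v_k\ge w_k$,

$$U_k\le N_kv_k/w_k\le32\sqrt2\,\kappa\le45.3\kappa.\tag{12}$$

Suppose $k$ is near, and put $\hat w_k:=(4\|u_k\|^2+w_k^2)^{1/2}\le\sqrt5w_k$. Evaluating $V_k$ at a solution nearest to $z_k$ gives

$$v_k\le\big(4(\|u_k\|+\delta_k)^2+w_k^2\big)^{1/2}\le\hat w_k+2\delta_k .$$

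Hence $\hat w_k\ge\frac78v_k$. This and (4) imply

$$U_k\le\big(\tfrac87\sqrt5\big)^{1/4}N_k\le1.27N_k,\qquad v_{k+1}^2\le\big(1-\tfrac{49}{192}\beta_k\big)v_k^2 .\tag{13}$$

The first claim follows from (12) and (13).

If $N_{k+1}=16$, the first claim at $k+1$ gives $U_{k+1}\le46\kappa$. Otherwise (7) is an equality, and there are two cases.

- If $k$ is far, then $U_{k+1}\le(1+\frac1{512})U_k\le46\kappa$ by (12).
- If $k$ is near, then (13) gives $U_{k+1}^8\le\exp(\frac14\beta_k-\frac{49}{192}\beta_k)U_k^8=\exp(-\frac{1}{192}\beta_k)U_k^8$. Since $\beta_k\ge1/U_k$ and $U_k\ge1$,

$$U_{k+1}\le\frac{U_k}{1+1/(1536U_k)}\le U_k-\frac1{1537}.\qquad\square$$

**Lemma 6 (Geometric decay).** *Let $(\omega_k)$ be either $(w_k)$ or $(v_k)$. If $S_k\omega_k^{1/4}\le K$ for all $k\ge n$, then for all $k$,*

$$\omega_k\le v_0\exp\Big(4-\frac{4(k-n)}{32K+1}\Big).$$

*Proof.* Put $k_1:=n+\lfloor32K\rfloor$. For $k\le k_1$, the claim follows from $\omega_k\le v_0$.

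By (8), $S_{k_1}\ge Kv_0^{-1/4}$. For $k\ge n$ we have $N_k\le K$, so (7) gives $S_{k+1}\ge\exp(\frac1{32K+1})S_k$. Thus, for $k\ge k_1$,

$$\omega_k\le(K/S_k)^4\le v_0\exp\Big(-\frac{4(k-k_1)}{32K+1}\Big).$$

The claim follows because $k_1-n\le32K+1$. $\square$

Under the hypotheses of Theorem 2, $\kappa\|g_k\|\ge\kappa\mu\delta_k\ge L_k\delta_k$, so every index is $\kappa$-regular. Since $N_0=16$, Lemma 5 gives $U_k\le46\kappa$ for all $k$. Lemma 6 with $n=0$ and $K=46\kappa$ yields

$$w_k\le v_k\le v_0\exp\Big(4-\frac{k}{375\kappa}\Big).$$

Inserting this into (10) and (11) proves the two displayed bounds.

Now let $F$ be $\mu$-strongly monotone on $\mathcal B$. If $N_k\ge2\kappa$, then $\mu\tau_k\ge\mu N_k/(2L_k)\ge1$, so $\chi=1$. Lemma 2 gives $(w_{k+1}/w_k)^{1/4}\le\exp(-\beta_k/32)$, and Line 10 gives $N_{k+1}\le N_k$.

With Lemma 4, induction shows that $S_kw_k^{1/4}=N_k\le2\kappa+16$ for all $k$. Lemma 6, applied to $(w_k)$, gives

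$$(w_k/v_0)^{3/4}\le\exp\Big(3-\frac{3k}{64\kappa+513}\Big)\le\exp\Big(3-\frac{k}{22\kappa+171}\Big).$$

Inequality (10) completes the proof. $\square$

### A.3 Proof of Theorem 3

Let $m:=n/125$ and $i:=m-257\ge j$. For $k\ge i$, the definition of $L_k$ gives

$$L_k\le\max\Big\{\frac{j+257}{k+257}L_j,\ L_\star\Big\}=L_\star .$$

Every $k\ge i$ is therefore $\kappa_\star$-regular. Lemma 4 gives $N_i\le m/16$, so Lemma 5 gives

$$U_k\le\max\Big\{46\kappa_\star,\ \frac{1.27m}{16}-\frac{k-i}{1537}\Big\}\qquad(k\ge i).$$

For $k\ge n$ we have $k-i\ge124m$, and the second entry is negative. Apply Lemma 6 to $(v_k)$ with $K=46\kappa_\star$, and then use (10). This proves the bound. The last sentence of the theorem holds because $z_k,y_k\to z_\infty$. $\square$

### A.4 Proof of Theorem 4

Let $\bar L:=\max\{L,R_0\}$, and for $\varepsilon>0$ let

$$\kappa(\varepsilon):=\max\big\{1,\ (\bar L/\mu)(16/\varepsilon)^{\alpha-1}\big\}.$$

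A far index with $v_k>\varepsilon$ satisfies $\|g_k\|\ge\mu(\varepsilon/16)^{\alpha-1}\delta_k$. So all indices with $v_k>\varepsilon$ are $\kappa(\varepsilon)$-regular. They form an initial segment, on which Lemma 5 gives $U_k\le46\kappa(\varepsilon)$.

If $j\le k$ and $\varepsilon<v_k\le v_j\le2\varepsilon$, then (8) gives

$$k-j\le32\,U_k(v_j/v_k)^{1/4}\le1751\,\kappa(\varepsilon).$$

Thus at most $1752\kappa(\varepsilon)$ indices have $v_k\in(\varepsilon,2\varepsilon]$. Summing over dyadic intervals, as $\varepsilon\to0$,

$$\#\{k:v_k>\varepsilon\}\le1752\sum_{i\ge0:\ 2^i\varepsilon<2D}\kappa(2^i\varepsilon)=\mathcal O(\varepsilon^{-(\alpha-1)}).$$

Hence $v_k=\mathcal O(k^{-1/(\alpha-1)})$, and (11) gives the distance bound. Finally, (8) and the first inequality of (10), with $j=\lfloor k/2\rfloor$, give

$$\|g_k\|\le\frac{2\sqrt2\,\bar L\,w_k^{3/4}}{S_k}\le\frac{64\sqrt2\,\bar L\,v_j}{k-j}=\mathcal O(k^{-\alpha/(\alpha-1)}).\qquad\square$$
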